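# A resolvent formula for the sample complexity of pure state discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a closed formula for the sample complexity of discriminating $n$ pure states. For geometrically uniform ensembles and error $\epsilon<1/2$, [Zhou and Leditzky, 2026] determine this complexity up to an $\epsilon$-dependent factor, using a Dobrushin coefficient optimized over all powers of a channel. We replace that coefficient by the trace norm of one explicit $n\times n$ matrix, an entrywise resolvent of the Gram matrix. For every pure ensemble and every prior, this norm gives the area under the optimal error curve, and the expected cost of sequential discrimination, up to an additive error. That error exceeds the cost of separating the closest pair by a factor of at most $O(\log\log n)$. We deduce two-sided bounds for all $\epsilon\in(0,1)$. For geometrically uniform ensembles we also obtain a necessary and sufficient condition for cutoff, together with its location. Finally, we show that the pairwise fidelities alone determine the worst-case sample complexity within a factor $O(\log\log n)$, where the known pairwise bounds lose a factor $\log n$.

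## I. Introduction

In minimum-error state discrimination, a label $i\in\{1,\dots,n\}$ is drawn from a prior $p$ and must be recovered from copies of a state $|\psi_i\rangle$. Let $e(t)$ be the smallest error probability achievable with $t$ copies. The sample complexity is
$$k_{\min}(\epsilon):=\min\{t:e(t)\le\epsilon\}.\tag{1}$$
Its worst-case version $k_{\rm wc}(\epsilon)$ requires error at most $\epsilon$ for every label.

The standard general estimates add up contributions from pairs of states. They derive from Barnum and Knill [4, 11, 14], and were recently sharpened by Cheng and Liu [8] and by Lee and Lami [12]. They place $k_{\rm wc}$ between the cost of the hardest pair and $O(\log n)$ times that cost. This loss can occur: if all overlaps equal $1/2$, the pairwise sums ask for order $\log n$ copies, although a constant number suffices.

Zhou and Leditzky [17] obtained a tight estimate by viewing each new copy as one application of the Hadamard channel $\Phi(A)=X\circ A$, where $X$ is the Gram matrix. Their main theorem concerns geometrically uniform (GU) ensembles, which are orbits of a vector under a finite group, taken with the uniform prior. For $\epsilon<1/2$ it gives [17, Theorem 3]
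$$k_{\min}(\epsilon)=\Theta_\epsilon\Big(\frac1{1-\kappa_{\rm gen}}\Big),\qquad 1-\kappa_{\rm gen}=\sup_{s\ge1}\frac{1-\kappa(\Phi^s)}{s},\tag{2}$$
where $\kappa$ is the trace-norm contraction coefficient on invariant matrices. Their Theorem 4 is an analogue for $k_{\rm wc}$ that also covers mixed states.

The supremum in (2) still ranges over all numbers of copies, and the estimate does not identify a leading constant. Cutoff is left in [17] as a direction for future work. This article addresses all three points for pure states.

## II. Overview of main results

The central results are Theorems 1 and 2, which replace (2) by a closed formula. Theorems 3 and 4 use the exact constant in that formula, and Theorem 5 removes the phases from it.

Throughout, $n\ge2$, logarithms are binary, and $C$ and $O(\cdot)$ refer to absolute constants. We put
$$X_{ij}=\langle\psi_i|\psi_j\rangle,\qquad \mu=\max_{i\ne j}|X_{ij}|,\qquad m=\min\{t\ge1:\mu^t\le\tfrac12\},$$
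and assume $\mu<1$, as in [17]. Up to a constant, $m$ is the cost of separating the closest pair. Note that $m\le2/(1-\mu)$.

### A. From Gram matrix to resolvent

Let $b$ be the least positive integer such that
$$|1-X_{ij}^b|\le3\,(1-|X_{ij}|^b)\qquad\text{for all }i\ne j.\tag{3}$$
Always $b\le m$. If each overlap is nonnegative or has modulus at most $1/2$, then $b=1$. If $X$ is real, then $b\le2$. Define the Hermitian matrix $R$ by
$$R_{ii}=0,\qquad R_{ij}=\frac{b}{1-X_{ij}^{\,b}}\quad(i\ne j).\tag{4}$$
With $\tau_p=[\sqrt{p_ip_j}]_{i,j}$, set
$$\Lambda_1(p)=\tfrac12\|R\circ\tau_p\|_1,\quad \Lambda_2(p)=\|R\circ R\circ\tau_p\|_1,\quad \Lambda=\max_p\Lambda_1(p),\quad w=m\log\Big(2+\frac\Lambda m\Big).\tag{5}$$

Let $N$ be a nonnegative integer random variable with $\Pr(N>t)=e(t)$ for $t\ge0$. The numbers $k_{\min}(\epsilon)$ are its quantiles, and $\mathbb EN=\sum_{t\ge0}e(t)$ is the area under the error curve.

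**Theorem 1.** *For every pure state ensemble and every prior $p$,*
$$|\mathbb EN-\Lambda_1(p)|\le Cw,\qquad |\mathbb EN^2-\Lambda_2(p)|\le Cw\Lambda.\tag{6}$$

**Theorem 2.** *For every pure state ensemble and every $\epsilon\in(0,1)$,*
$$(1-\epsilon)\Lambda-Cw\ \le\ k_{\rm wc}(\epsilon)\ \le\ \min\Big\{\frac{\Lambda+Cw}{\epsilon},\ C\Lambda\log\frac2\epsilon\Big\}.\tag{7}$$
*Moreover, $k_{\rm wc}(\epsilon)+m=\Theta_\epsilon(\Lambda)$, and the term $m$ can be dropped when $\epsilon<1/2$. For GU ensembles, $k_{\min}=k_{\rm wc}$ and $\Lambda=\|R\|_1/(2n)$.*

The error $w$ is $o(\Lambda)$ whenever $\Lambda/m\to\infty$. By Theorem 2 and the pairwise bounds, it is always $O(m\log\log 4n)$.

Arunachalam et al. [3, Section 3.4] relate the error at a fixed number of copies to a Schur multiplier norm of the Gram matrix. The classical model for our formula is Aldous's comparison, up to constants, between the mixing time of a reversible chain and its fundamental matrix [1, 2]. We also use an idea of Basu, Hermon and Peres [5]: up to shifts on the scale of the relaxation time, mixing amounts to leaving small sets. Section IV develops a noncommutative form of this idea.

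### B. Cutoff and sequential discrimination

A sequence of ensembles has *cutoff* if $k_{\min}(\epsilon)/k_{\min}(1/4)\to1$ for every $\epsilon\in(0,1)$.

**Theorem 3.** *For every pure state ensemble, prior and $\epsilon\in(0,1)$,*
$$\min\{\epsilon,1-\epsilon\}\,\big(k_{\min}(\epsilon)-\Lambda_1(p)\big)^2\le\Lambda_2(p)-\Lambda_1(p)^2+Cw\Lambda.\tag{8}$$
*A sequence of GU ensembles with $k_{\min}(1/4)\to\infty$ has cutoff if and only if*
$$\frac{\|R\|_1}{nm}\to\infty\qquad\text{and}\qquad\frac{4n\,\|R\circ R\|_1}{\|R\|_1^2}\to1.\tag{9}$$
*In that case $k_{\min}(\epsilon)=(1+o(1))\,\|R\|_1/(2n)$ for every $\epsilon\in(0,1)$.*

This is a mean–variance criterion, in the spirit of the one of Diaconis and Saloff-Coste for birth–death chains [10].

The constant in $\Lambda_1$ has an operational meaning even without cutoff. A *sequential* strategy keeps a quantum memory and uses intermediate measurements to decide whether to request more copies (see [13] for two hypotheses). Let $k_{\rm seq}(\epsilon)$ be the infimum of the expected number of copies over strategies with error at most $\epsilon$. Both the cost and the error are averaged over $p$.

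**Theorem 4.** *For every pure state ensemble, prior and $\epsilon\in(0,1/2]$,*
$$\Lambda_1(p)-Cw-C\Lambda\epsilon\log\tfrac1\epsilon\ \le\ k_{\rm seq}(\epsilon)\ \le\ \Lambda_1(p)+Cw+Cm\log\tfrac1\epsilon.\tag{10}$$

In particular, $k_{\rm seq}(\epsilon)=\Lambda_1(p)+O(w)$ at $\epsilon=(2+\Lambda/m)^{-2}$. A parallel in query complexity is the identification of the adversary bound with an expected cost by Belovs and Yolcu [6].

### C. A formula in the pairwise fidelities

Let $F_{ij}=|X_{ij}|^2$ and
$$\Gamma=\max_p\frac12\left\|\left[\frac{\mathbf 1_{i\ne j}\sqrt{p_ip_j}}{1-F_{ij}}\right]_{i,j}\right\|_1.$$

**Theorem 5.** *For every pure state ensemble and $\epsilon\in(0,1/2)$,*
$$\Omega_\epsilon(\Gamma)\le k_{\rm wc}(\epsilon)\le O_\epsilon(\Gamma\log\log 4n).\tag{11}$$
*If $X$ is real, then $k_{\rm wc}(\epsilon)=\Theta_\epsilon(\Gamma)$.*

For mixed states, no function of the pairwise fidelities can do better than a factor of order $\log n$ (Remark 13).

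### D. Summary of results in a table

| Pure state ensemble | Quantity | Result |
|---|---|---|
| Arbitrary, any prior | Area under the error curve | $\Lambda_1(p)+O(w)$, Theorem 1 |
| Arbitrary | $k_{\rm wc}(\epsilon)+m$, all $\epsilon\in(0,1)$ | $\Theta_\epsilon(\Lambda)$, Theorem 2 |
| GU | Cutoff | Equivalent to (9) and located at $\Lambda$, Theorem 3 |
| Arbitrary, any prior | Sequential cost at error $(2+\Lambda/m)^{-2}$ | $\Lambda_1(p)+O(w)$, Theorem 4 |
| Only fidelities known | $k_{\rm wc}(\epsilon)$, $\epsilon<1/2$ | $\Gamma$ within $O_\epsilon(\log\log n)$, Theorem 5 |

### E. Organization of this article

Section III records elementary facts about Gram matrices. Section IV proves Theorems 1 and 2, Section V proves Theorems 3 and 4, and Section VI proves Theorem 5.

## III. Preliminaries

For a prior $p$, write
$$\omega=\operatorname{diag}(p),\qquad\rho_t=\Phi^t(\tau_p),\qquad d(t)=\tfrac12\|\rho_t-\omega\|_1.$$
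Thus $\rho_t$ is the Gram matrix of the vectors $\sqrt{p_i}\,\psi_i^{\otimes t}$. The channel $\Phi$ is unital, preserves diagonal entries, and commutes with multiplication by diagonal matrices. We write $\Delta$ for the projection onto the diagonal, and $\langle A,B\rangle=\operatorname{tr}A^\dagger B$.

By the minimax theorem, the optimal worst-case error is the maximum of $e(t)$ over priors [9]. For GU ensembles the uniform prior attains this maximum [17, Section IV]. We also use the Powers–Størmer inequality [15]:
$$\|\sqrt A-\sqrt B\|_2^2\le\|A-B\|_1\qquad(A,B\ge0).\tag{12}$$

### A. Discrimination error and Gram matrices

For vectors $v_i$ with Gram matrix $A$, let $\operatorname{err}(A)$ be the minimum of $\sum_i\langle v_i|I-M_i|v_i\rangle$ over POVMs $\{M_i\}$. This depends only on $A$, and $e(t)=\operatorname{err}(\rho_t)$.

**Lemma 6.** *Let $A,S,D\ge0$, with $D$ diagonal, $\operatorname{tr}A\le1$ and $\operatorname{tr}(D+S)\le1$. Then $\operatorname{err}(A)\le\operatorname{tr}S+2\|A-D-S\|_1^{1/2}$.*

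*Proof.* The vectors $\sqrt D|i\rangle\oplus\sqrt S|i\rangle$ have Gram matrix $D+S$. Measuring the first summand in the standard basis gives $\operatorname{err}(D+S)\le\operatorname{tr}S$.

The error of a fixed POVM on the columns of a matrix $V$ is a quadratic form in $V$, lying between $0$ and $\|V\|_2^2$. Its values at $\sqrt A$ and $\sqrt{D+S}$ therefore differ by at most $2\|\sqrt A-\sqrt{D+S}\|_2$. Now apply (12). ∎

**Lemma 7.**

*(a) For unit vectors $\phi_i$ and a POVM $\{M_i\}$, one can write $\phi_i=\theta_i+\xi_i$ with $\sum_i|\theta_i\rangle\langle\theta_i|\le I$ and $\|\xi_i\|^2\le1-\langle\phi_i|M_i|\phi_i\rangle$.*

*(b) If $\psi_i^{\otimes t}=\theta_i+\xi_i$ and $\sum_i|\theta_i\rangle\langle\theta_i|\le H^2I$, then every projector $P$ on $\mathbb C^n$ satisfies*
$$\sqrt{\operatorname{tr}P\rho_t}\le H\sqrt{\operatorname{tr}P\omega}+\Big(\sum_ip_i\|\xi_i\|^2\Big)^{1/2}.$$

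*(c) If a projector $P$ has $\operatorname{tr}P\omega\le\delta^2\le1$, then $\operatorname{tr}P\rho_t\le e(t)+3\delta$.*

*Proof.* For (a), take $\theta_i=M_i\phi_i$ and use $M_i^2\le M_i$ and $(I-M_i)^2\le I-M_i$. For (b), let $\Theta$ and $\Xi$ have columns $\theta_i$ and $\xi_i$. The left side equals $\|(\Theta+\Xi)\sqrt\omega P\|_2$ and $\|\Theta\|_\infty\le H$, so the triangle inequality applies. Part (c) follows from (a) and (b) with an optimal POVM. ∎

### B. Contraction modulo diagonal matrices

For Hermitian $B$, define the seminorm $\nu(B)=\min_D\|B-D\|_1$, where $D$ ranges over real diagonal matrices. Let $\kappa_t=\max_p\nu(\Phi^t(\tau_p))$, so $\kappa_t\le1$.

Every rank-one projector is conjugate to some $\tau_p$ by a diagonal unitary. The spectral decomposition of $B$ thus gives $\nu(\Phi^t(B))\le\kappa_t\|B\|_1$. Replacing $B$ by $B-D$ yields $\nu(\Phi^t(B))\le\kappa_t\nu(B)$. Hence $\kappa_{s+t}\le\kappa_s\kappa_t$.

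Also $d(t)\le\nu(\rho_t)$, because $\rho_t-\omega=(\mathrm{id}-\Delta)(\rho_t-D)$ for every diagonal $D$. Set
$$K=\min\{t\ge m:\kappa_t\le1/4\},$$
which is finite since $\mu<1$. Then $d(t)\le4^{-\lfloor t/K\rfloor}$, and Lemma 6 with $D=\omega$ and $S=0$ gives $e(t)\le2\sqrt{2d(t)}$. Consequently, for every prior,
$$d(t),\ e(t)\le6\cdot2^{-t/K},\qquad \mathbb EN\le12K.\tag{13}$$

## IV. Sample complexity as a resolvent norm for arbitrary pure state ensembles

Expanding (4) in a geometric series gives
$$R\circ\tau_p=\sum_{j\ge0}b\,(\rho_{jb}-\omega),\qquad 2R\circ R\circ\tau_p=\sum_{j\ge0}2b^2(j+1)(\rho_{jb}-\omega).\tag{14}$$
We show that $d(t)$ and $e(t)$ nearly agree after a short time shift, and then that these sums have almost no cancellation in trace norm.

### A. A splitting lemma

For $\delta\in(0,1/2]$, put $u(\delta)=m\lceil4\log(1/\delta)\rceil$, so that $\mu^{u(\delta)}\le\delta^4$.

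**Lemma 8.** *Let $A\ge0$ with $\operatorname{tr}A\le1$, and let $u=u(\delta)$. There are $S\ge0$, a diagonal $D\ge0$ and a projector $P$ such that $\operatorname{tr}(D+S)=\operatorname{tr}A$ and*
$$\|\Phi^u(A)-D-S\|_1\le\delta^2,\qquad\operatorname{tr}P\omega\le\delta^2,\qquad\operatorname{tr}S\le\operatorname{tr}PA+2\delta.$$

*Proof.* Put $V=\sqrt A$ and $L=1/(2\delta^2)$. Consider the compact convex set
$$\mathcal C=\{Z\sqrt\omega:\|Z\|_\infty\le L\}.$$
Let $V_1=Z\sqrt\omega$ be its nearest point to $V$ in Hilbert–Schmidt norm, and let $V_2=V-V_1$. The nearest-point condition says
$$\operatorname{Re}\langle V_2,V_1\rangle=\max_{Y\in\mathcal C}\operatorname{Re}\langle V_2,Y\rangle=L\|V_2\sqrt\omega\|_1.\tag{15}$$
Expanding $\|V_1+V_2\|_2^2\le1$ now gives $\|V_2\|_2\le1$ and $\|V_2\sqrt\omega\|_1\le\delta^2$.

Replacing column $i$ of $V_1$ by zero gives another point of $\mathcal C$. By (15), $\operatorname{Re}(V_2^\dagger V_1)_{ii}\ge0$. Therefore $S_0=V_2^\dagger V_2$ satisfies $(S_0)_{ii}\le A_{ii}$. Define
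$$D=\Delta(A-S_0)\ge0,\qquad S=\Phi^u(S_0).$$
Their traces add up to $\operatorname{tr}A$, and $\Phi^u(A)-D-S=(\Phi^u-\Delta)(A-S_0)$. We have
$$A-S_0=(V^\dagger Z)\sqrt\omega+\sqrt\omega\,(Z^\dagger V_2),$$
where both factors in parentheses have Hilbert–Schmidt norm at most $L$. The map $\Phi^u-\Delta$ contracts that norm by $\mu^u$ and commutes with multiplication by $\sqrt\omega$. Since $\|\sqrt\omega\|_2=1$, Hölder's inequality gives
$$\|\Phi^u(A)-D-S\|_1\le2L\mu^u\le\delta^2.$$

Let $P$ project onto the positive eigenspace of $S_0-\omega$. By (12),
$$\operatorname{tr}P\omega+\operatorname{tr}P^\perp S_0=\tfrac12\big(\operatorname{tr}S_0+1-\|S_0-\omega\|_1\big)\le\operatorname{tr}\sqrt{S_0}\sqrt\omega\le\|V_2\sqrt\omega\|_1\le\delta^2.$$
In particular $\|V_2P^\perp\|_2\le\delta$. By (15), $\operatorname{Re}\langle V_2,V\rangle\ge\|V_2\|_2^2$. Hence
$$\operatorname{tr}PA=\|VP\|_2^2\ge2\operatorname{Re}\langle V_2,VP\rangle-\|V_2\|_2^2\ge\|V_2\|_2^2-2\|V_2P^\perp\|_2\ge\operatorname{tr}S-2\delta.\qquad∎$$

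**Corollary 9.** *For $t\ge0$ and $u=u(\delta)$,*
$$d(t+u)\le\nu(\rho_{t+u})\le e(t)+6\delta.\tag{16}$$
*Moreover, some projector $P$ satisfies*
$$\operatorname{tr}P\omega\le\delta^2,\qquad\operatorname{tr}P\rho_t\ge e(t+u)-4\delta.\tag{17}$$

*Proof.* Apply Lemma 8 to $\rho_t$. Then $\nu(\rho_{t+u})\le\operatorname{tr}S+\delta^2$, and Lemma 7(c) gives (16). Lemma 6 gives $e(t+u)\le\operatorname{tr}S+2\delta$, which implies (17). ∎

### B. One test for all times

**Proposition 10.** *Let $\delta\in(0,1/2]$ and $v=4m+u(\delta^2)$. There is a single projector $Q$ such that*
$$\operatorname{tr}Q(\rho_t-\omega)\ge e(t+v)-18\delta$$
*for every multiple $t$ of $b$ with $0\le t\le m/\delta$.*

*Proof.* Put $g=\lceil m/b\rceil$ and $h=gb$, so $m\le h<2m$. For each integer $0\le\ell\le1/\delta$, let $P_\ell$ be given by (17) at time $(\ell+2)h$, with $\delta^2$ in place of $\delta$. Using the adjoint channel $\Phi^*(A)=\bar X\circ A$, define
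$$U_{\ell,r}=(\Phi^*)^{rb}(P_\ell),\qquad B_\ell=2U_{\ell,g}^2+2g\sum_{s=g}^{2g-1}(U_{\ell,s+1}-U_{\ell,s})^2.$$
Then $0\le U_{\ell,r}\le I$. Telescoping $U_{\ell,r}z$ for an arbitrary vector $z$ and applying Cauchy–Schwarz shows that
$$U_{\ell,r}^2\le B_\ell\qquad(g\le r\le2g).\tag{18}$$

For $y=X_{ij}^b$ with $i\ne j$, condition (3) gives $|y^{s+1}-y^s|\le3|y|^s(1-|y|)\le3/(2s)$. For Hermitian $A$ we have $\operatorname{tr}\omega A^2=\sum_{ij}p_i|A_{ij}|^2$. Therefore
$$\operatorname{tr}\omega B_\ell\le\Big(2+2g^2\cdot\frac9{4g^2}\Big)\operatorname{tr}\omega P_\ell\le7\delta^4.$$
Let $Q$ be the spectral projector of $\sum_\ell B_\ell$ for $(\delta^2,\infty)$. There are at most $2/\delta$ summands, so $\operatorname{tr}Q\omega\le14\delta$.

Given $t$, put $\ell=\lfloor t/h\rfloor$. Then $(\ell+2)h=t+rb$ with $g<r\le2g$. For $U=U_{\ell,r}$, (18) gives $\|UQ^\perp\|_\infty\le\delta$, so
$$U=QUQ+(Q^\perp U+QUQ^\perp)\le Q+2\delta I.$$
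It follows that
$$\operatorname{tr}Q\rho_t\ge\operatorname{tr}P_\ell\,\rho_{(\ell+2)h}-2\delta\ge e(t+v)-4\delta^2-2\delta.$$
Subtracting $\operatorname{tr}Q\omega$ finishes the proof. ∎

### C. Tight estimate by the resolvent

**Theorem 1** (restated from Section II). *Every pure state ensemble and prior satisfy (6).*

*Proof.* Put $x=2+K/m$, $\delta=x^{-4}$ and $T=mx^2$. Then $T\le m/\delta$ and $T/K\ge x$. Take $Q$ and $v$ from Proposition 10. We have $v=O(m\log x)$, which is $O(K)$.

Extend $e(t)=\Pr(N>t)$ by the value $1$ for $t<0$. Let $\eta_j=18\delta$ if $jb\le T$, and $\eta_j=12\cdot2^{-jb/K}$ otherwise. For all $j\ge0$,
$$e(jb+v)-\eta_j\le\operatorname{tr}Q(\rho_{jb}-\omega)\le d(jb)\le e(jb-v)+\eta_j.\tag{19}$$
For $jb\le T$ this follows from Proposition 10 and (16). For $jb>T$ it follows from (13).

Let $c_j=b$ or $c_j=2b^2(j+1)$, and put $G=\sum_jc_j(\rho_{jb}-\omega)$. By (14), $\frac12\|G\|_1$ equals $\Lambda_1(p)$ or $\Lambda_2(p)$, respectively. Since $G$ is traceless,
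$$\operatorname{tr}QG\le\tfrac12\|G\|_1\le\sum_jc_jd(jb).$$
We insert (19) on both sides. The total error $\sum_jc_j\eta_j$ is $O(\delta T+K2^{-x})=O(m)$ for the first choice of weights. For the second it is $O(\delta T^2+TK2^{-x})=O(mK)$.

For the main terms, let $J_\pm=\#\{j\ge0:jb\pm v<N\}$, so that $|bJ_\pm-N|\le v+b$. The sum $\sum_jc_je(jb\pm v)$ equals $\mathbb E[bJ_\pm]$ for the first choice and $\mathbb E[bJ_\pm(bJ_\pm+b)]$ for the second. Using $\mathbb EN\le12K$, we obtain
$$|\mathbb EN-\Lambda_1(p)|\le Cm\log x,\qquad|\mathbb EN^2-\Lambda_2(p)|\le CKm\log x.\tag{20}$$

It remains to replace $K$ by $\Lambda$. The uniform prior on a closest pair $i,j$, together with (3), gives
$$\Lambda\ge\tfrac12|R_{ij}|\ge\frac b{6(1-\mu^b)}\ge\frac1{6(1-\mu)}\ge\frac m{12}.\tag{21}$$
By (20) and Markov's inequality, $e(t)\le1/8$ for every prior at $t=\lceil8(\Lambda+Cm\log x)\rceil$. Then (16) gives $\kappa_{t+u(1/48)}\le1/4$. Hence
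$$K\le8\Lambda+O\big(m\log(2+K/m)\big)\le8\Lambda+K/2+O(m).$$
With (21), this proves
$$K=O(\Lambda),\tag{22}$$
and (20) becomes (6). ∎

An error of order $m$ in (6) is unavoidable. For two equiprobable states with overlap $\mu\in[1/2,1)$, Helstrom's formula gives $e(t)=\frac12(1-\sqrt{1-\mu^{2t}})\le\mu^{2t}/2$. Thus $\mathbb EN\le\frac23\Lambda_1(p)$, while $\Lambda_1(p)=1/(2(1-\mu))\ge m/4$.

**Theorem 2** (restated from Section II). *The bounds (7) hold, with the stated consequences for $k_{\rm wc}$ and for GU ensembles.*

*Proof.* Let $k=k_{\rm wc}(\epsilon)$. If $k\ge1$, some prior has $e(k-1)>\epsilon$. For that prior, $\epsilon k\le\mathbb EN\le\Lambda+Cw$. The other upper bound follows from (13) and (22).

For the lower bound, take $\delta=(2+\Lambda/m)^{-1}$, so that $\delta\Lambda\le m$ and $u=u(\delta)=O(w)$. If $\epsilon+\delta\ge1$, then $(1-\epsilon)\Lambda\le m$ and there is nothing to prove. Otherwise (16) gives $\kappa_{k+u}\le\epsilon+\delta<1$. By (14) and submultiplicativity,
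$$\Lambda\le b\sum_{j\ge0}\kappa_{jb}\le b+\sum_{t\ge0}\kappa_t\le b+\frac{k+u}{1-\epsilon-\delta}.$$
Rearranging proves (7).

For each $\eta>0$ we have $w\le\eta\Lambda+O_\eta(m)$. So (7) and (21) give $k+m=\Theta_\epsilon(\Lambda)$. If $\epsilon<1/2$, then $k\ge1$, and Helstrom's formula for a closest pair gives $\mu^{2k}\le4\epsilon(1-\epsilon)$. Since $\mu^{m-1}>1/2$ when $m\ge2$,
$$2k\ge(m-1)\log\frac1{4\epsilon(1-\epsilon)}.\tag{23}$$
Thus $m=O_\epsilon(k)$.

For a GU ensemble, $R$ commutes with a transitive group of permutation matrices. So does $|R|=\sqrt{R^2}$, which therefore has constant diagonal. For every prior,
$$\|R\circ\tau_p\|_1=\|\sqrt\omega R\sqrt\omega\|_1\le\operatorname{tr}\omega|R|=\|R\|_1/n,$$
with equality for the uniform prior. ∎

## V. Cutoff and sequential discrimination

### A. The cutoff criterion

**Theorem 3** (restated from Section II). *Inequality (8) holds. For GU ensembles with $k_{\min}(1/4)\to\infty$, cutoff is equivalent to (9) and occurs at $\Lambda$.*

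*Proof.* Theorem 1 bounds $\mathbb E(N-\Lambda_1(p))^2$ by the right side of (8). We also have $\Pr(N\le k_{\min}(\epsilon))\ge1-\epsilon$ and $\Pr(N\ge k_{\min}(\epsilon))\ge\epsilon$. Chebyshev's inequality gives (8).

For GU ensembles, (9) says that $\Lambda/m\to\infty$ and $\Lambda_2/\Lambda^2\to1$. Under these conditions the right side of (8) is $o(\Lambda^2)$, so there is cutoff at $\Lambda$.

Conversely, assume cutoff and put $k=k_{\min}(1/4)$. Applying (23) with arbitrarily small fixed $\epsilon$ shows that $m/k\to0$. Since $\Lambda=\Theta(k)$, we get $\Lambda/m\to\infty$ and $w=o(k)$. Cutoff also gives $N/k\to1$ in probability. By (13) and (22), the variables $N/k$ have uniformly exponential tails, so their first two moments tend to $1$. Theorem 1 now yields $\Lambda/k\to1$ and $\Lambda_2/k^2\to1$. ∎

**Example 11.** For a Gelfand pair, write $X=I+\sum_{j\ge1}\alpha_jA_j$, where the $A_j$ are the commuting $0$–$1$ matrices of the nontrivial double cosets [17, Section IV]. Let $a_j(\pi)$ be the eigenvalue of $A_j$ on the irreducible component $\pi$ of $\mathbb C^n$. Then
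$$\Lambda=\frac b{2n}\sum_\pi\dim\pi\,\Big|\sum_{j\ge1}\frac{a_j(\pi)}{1-\alpha_j^b}\Big|,\qquad\Lambda_2=\frac{b^2}n\sum_\pi\dim\pi\,\Big|\sum_{j\ge1}\frac{a_j(\pi)}{(1-\alpha_j^b)^2}\Big|.$$
Unlike [17, eq. (90)], these expressions contain no convolution powers and no optimization.

For abelian groups the inner sums are Fourier sums, and the first condition in (9) plays the role of the product condition. Blachar, Hermon and Salez [7] show that the product condition suffices for cutoff of logarithmically sparse abelian walks, and that it can fail to suffice beyond that range. Theorem 3 makes no sparsity assumption, but it uses the whole Gram matrix.

### B. A nearly optimal sequential strategy

**Theorem 4** (restated from Section II). *The bounds (10) hold for $\epsilon\in(0,1/2]$.*

*Proof.* A strategy with error at most $\epsilon$ uses more than $t$ copies with probability at least $e(t)-\epsilon$. Otherwise, truncating it would beat the optimal $t$-copy error. By (13), its expected cost is at least
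$$\mathbb EN-\sum_{t\ge0}\min\{\epsilon,e(t)\}\ge\mathbb EN-CK\epsilon\log\tfrac1\epsilon.$$
Theorem 1 and (22) give the lower bound.

For the upper bound, put
$$M=1+\lceil(K/m)\log(12/\epsilon)\rceil,\qquad\delta=\epsilon/(16M^2),\qquad u=u(\delta).$$
Start from $S_0=\tau_p$. For $0\le\ell<M$, apply Lemma 8 to $S_\ell$ to obtain $S_{\ell+1}$, $D_{\ell+1}$ and $P_\ell$. By induction,
$$\Big\|\rho_{\ell u}-S_\ell-\sum_{j=1}^{\ell}D_j\Big\|_1\le\ell\delta^2.$$
Lemmas 8 and 7(c) then give
$$\operatorname{tr}S_{\ell+1}\le\operatorname{tr}P_\ell S_\ell+2\delta\le\operatorname{tr}P_\ell\rho_{\ell u}+3\delta\le e(\ell u)+6\delta.\tag{24}$$

The strategy keeps a memory $\mathbb C^n$. After $\ell$ rounds, its ideal content for label $i$, weighted by the prior, is $\sqrt{S_\ell}|i\rangle$. For $\ell=0$ this is $\sqrt{p_i}$ times a unit vector independent of $i$, so it can be prepared.

Round $\ell+1$ takes $u$ new copies, producing vectors with Gram matrix $\Phi^u(S_\ell)$. By polar decomposition and (12), some isometry into $\mathbb C^n\oplus\mathbb C^n\oplus\mathcal K$, with $\mathcal K$ an auxiliary space, maps them to
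$$\sqrt{D_{\ell+1}}|i\rangle\oplus\sqrt{S_{\ell+1}}|i\rangle\oplus0$$
up to total squared error $\delta^2$. Apply this isometry and measure which summand is occupied. In the first, read off the label and stop. In the second, continue. In the third, or if no label has been read after $M$ rounds, guess arbitrarily.

To analyze the strategy, keep all branches and labels in one direct sum. Each round acts isometrically on this sum. The actual unit vector therefore stays within $M\delta$ of the ideal one, and probabilities differ by at most $2M\delta$. By (24) and (13), the error is at most
$$\operatorname{tr}S_M+2M\delta\le e((M-1)u)+8M\delta\le\epsilon.$$
Round $\ell+1$ is executed with probability at most $\operatorname{tr}S_\ell+2M\delta$. The expected cost is thus at most
$$u\Big(1+\sum_{\ell\ge0}e(\ell u)+8M^2\delta\Big)\le\mathbb EN+3u.$$
Since $u=O(w+m\log(1/\epsilon))$ by (22), Theorem 1 completes the proof. ∎

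## VI. Ensembles specified by their pairwise fidelities

The matrix $F$ is the Gram matrix of the states $\psi_i\otimes\bar\psi_i$. For this ensemble $b=1$, and its parameter $\Lambda$ is $\Gamma$. By Theorem 2, its worst-case sample complexity satisfies
$$k^F_{\rm wc}(\epsilon)=\Theta_\epsilon(\Gamma)\qquad(\epsilon<1/2).\tag{25}$$
We must therefore bound how much conjugate copies can help.

Our model is Ruzsa's triangle inequality $|E-E|\,|Z|\le|E+Z|^2$ [16]. If $E-E$ is the whole group, it says that adding $E$ raises the density of $Z$ to at least its square root. The next lemma is a matrix analogue. Fix $k=k^F_{\rm wc}(1/64)$.

**Lemma 12.** *Let $A\ge0$ have diagonal entries at most $1$ and $\|A\|_\infty\le L$. Let $P$ be the spectral projector of $\Phi^k(A)$ for $(8\sqrt L,\infty)$. Then $\operatorname{tr}P\Phi^k(A)\le\frac12\operatorname{tr}A$.*

*Proof.* Put $\phi_x=\psi_x^{\otimes k}$. By Lemma 7(a), $\phi_x\otimes\bar\phi_x=\theta_x+\xi_x$ with $\|\xi_x\|\le1/8$ and $\|\sum_xc_x\theta_x\|^2\le\sum_x|c_x|^2$ for all scalars $c_x$. For $U=(\Phi^*)^k(P)$,
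$$\operatorname{tr}UAU=\sum_{x,y,z}P_{xy}A_{yz}P_{zx}\,\langle\theta_x+\xi_x\,|\,\phi_z\otimes\bar\phi_y\rangle.$$

In the terms containing $\theta_x$, sum over $x$ first. Since $\sum_y|P_{xy}|^2=P_{xx}$, their total has modulus at most
$$\sum_{y,z}|A_{yz}|\Big(\sum_x|P_{xy}|^2|P_{zx}|^2\Big)^{1/2}\le\|A\|_2\Big(\sum_xP_{xx}^2\Big)^{1/2}.$$
From $P\le\Phi^k(A)/(8\sqrt L)$ and $A_{xx}\le1$ we get $\sum_xP_{xx}^2\le\operatorname{tr}A/(64L)$. Also $\|A\|_2^2\le L\operatorname{tr}A$. These terms therefore contribute at most $\operatorname{tr}A/8$.

The terms containing $\xi_x$ are linear in $A$ when $P$ is held fixed. Write $A$ as a sum of matrices $|a\rangle\langle a|$, and for each of them put $\beta_x=\sum_zP_{zx}\bar a_z\phi_z$. Its contribution has modulus
$$\Big|\sum_x\langle\xi_x|\beta_x\otimes\bar\beta_x\rangle\Big|\le\frac18\sum_x\|\beta_x\|^2\le\frac18\|a\|^2,$$
because $P^T\otimes I$ is a contraction. These terms also contribute at most $\operatorname{tr}A/8$.

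By Cauchy–Schwarz, $(\operatorname{tr}UA)^2\le\operatorname{tr}A\cdot\operatorname{tr}UAU\le(\operatorname{tr}A)^2/4$. Finally, $\operatorname{tr}UA=\operatorname{tr}P\Phi^k(A)$. ∎

**Theorem 5** (restated from Section II). *The bounds (11) hold, and the factor $\log\log4n$ can be removed when $X$ is real.*

*Proof.* Conjugate copies can be discarded, so $k^F_{\rm wc}\le k_{\rm wc}$, and (25) gives the lower bound. If $X$ is real, the states $\psi_i^{\otimes2}$ have Gram matrix $F$, so $k_{\rm wc}\le2k^F_{\rm wc}$.

For the general upper bound, set
$$J=\lceil\log\log n\rceil,\qquad T=3(J+6),\qquad L_j=64\,n^{2^{-j}}.$$
A *piece of level $j$* is a positive semidefinite matrix with diagonal entries at most $1$ and operator norm at most $L_j$. The channel $\Phi$ does not increase this norm, and $8\sqrt{L_j}=L_{j+1}$. So Lemma 12 splits the image under $\Phi^k$ of a level-$j$ piece into two pieces. One has level $j+1$. The other has level $j$ and carries at most half of the trace.

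Fix a set $E$ of labels. Start with the all-ones matrix on $E\times E$ at level $0$. Apply $\Phi^k$ a total of $T$ times, splitting every piece after each application. The sum of $2^{-\text{level}}\cdot\text{trace}$ over all pieces is multiplied by at most $3/4$ at each step. The final pieces of level below $J$ therefore have total trace at most $2^J(3/4)^T|E|\le|E|/64$. There are at most $2^T$ other pieces, each of norm at most $L_J\le128$.

The Gram matrix of $(\psi_i^{\otimes kT})_{i\in E}$ is thus $B+S$, where
$$B,S\ge0,\qquad\|B\|_\infty\le2^{T+7},\qquad\operatorname{tr}S\le|E|/64.$$
A partial isometry maps $\sqrt B|i\rangle\oplus\sqrt S|i\rangle$ to $\psi_i^{\otimes kT}$. The images of the two summands give $\psi_i^{\otimes kT}=\theta_i+\xi_i$ with
$$\sum_{i\in E}|\theta_i\rangle\langle\theta_i|\le2^{T+7}I,\qquad\sum_{i\in E}\|\xi_i\|^2\le|E|/64.\tag{26}$$

Now let $p$ be any prior and put $s_0=\lceil\log n\rceil+5$. Apply (26) to each class $E_s=\{i:2^{-s-1}<p_i\le2^{-s}\}$ with $0\le s<s_0$. The remaining labels have total probability at most $1/32$, and for them we take $\theta_i=0$. With $H^2=s_02^{T+7}$,
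$$\sum_i|\theta_i\rangle\langle\theta_i|\le H^2I,\qquad\sum_ip_i\|\xi_i\|^2\le\sum_s\frac{2^{-s}|E_s|}{64}+\frac1{32}\le\frac1{16}.$$
Take $\delta=1/(64H)$. By (17) and Lemma 7(b),
$$e(kT+u(\delta))\le\big(\tfrac1{64}+\tfrac14\big)^2+4\delta<\tfrac14.$$
This holds for every prior, so $k_{\rm wc}(1/4)=O((k+m)\log\log4n)$. Here $k=O(\Gamma)$ by (25). A closest pair gives $\Gamma\ge1/(2(1-\mu^2))\ge m/8$. Theorem 2 transfers the bound to every $\epsilon<1/2$. ∎

**Remark 13.** Purity is essential in Theorem 5. Index two families of classical distributions by $a\in\mathbb F_2^r$. In the first, a sample is $(x,a\cdot x)$ with $x$ uniform. In the second, a sample is $a$ or an erasure symbol, each with probability $1/2$. All pairwise squared fidelities equal $1/4$ in both families. At error $1/4$, the first needs at least $r=\log n$ samples, while two samples suffice for the second.

## VII. Conclusion

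For pure states, the optimization over channel powers in the estimate of Zhou and Leditzky can be replaced by a norm of the single matrix $R$. This norm gives the area under the error curve and the sequential cost up to an additive $O(w)$, for arbitrary priors. For GU ensembles, the norms of $R$ and $R\circ R$ decide whether cutoff occurs and locate it.

We do not know whether the factor $\log\log n$ in Theorem 5 is necessary for complex overlaps. By (25), it can be removed exactly if conjugate copies never save more than a constant factor. We also leave open whether a comparable closed formula exists for mixed states.
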